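# Realized Covariations in Term Structure Models from Sparse and Noisy Bond Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schroers showed that the quadratic covariation of the latent driver of a term structure model can be recovered from exact bond prices on a full time–maturity grid. We show that one noisy price per date is enough. This needs no further assumption on the driver, and the convergence holds in nuclear norm. We also determine the minimax rate for the continuous part of the covariation in terms of the number of dates, the number of quotes, the noise level and the smoothness of the coefficients.

## 1. Introduction

We study how to measure the covariation of the drivers of a bond market when few prices are quoted on each date and every quote contains an error. The eigenvalues of this covariation indicate how many factors move the term structure.

Let $P_t(x)$ be the price at time $t$ of a zero coupon bond with time to maturity $x$. The forward curves $f_t=-\partial_x\log P_t$ are assumed to follow
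$$df_t=\partial_xf_t\,dt+dX_t,\tag{1}$$
where $X$ is a curve-valued Itô semimartingale with continuous part $X^C$.

Schroers [17] assumes that $P_{i,j}=\log P_{i/n}(j/n)$ is known exactly on the whole grid. His main result [17, Theorem 3.1] is that the rescaled realized covariation of the difference returns $P_{i+1,j}-P_{i,j+1}-P_{i+1,j-1}+P_{i,j}$ converges to $[X,X]$ in Hilbert–Schmidt norm. A truncated version converges to $[X^C,X^C]$. Its rate is $n^{-\gamma}$ if the volatility kernel has smoothness $\gamma\le1/2$ and the jumps are not too active [17, Theorems 3.3 and 3.6].

These results build on [1, 2, 18], where observations are also free of error. This restriction matters. Independent errors of variance $\eta^2$ add about $4n^3\eta^2$ to the estimated kernel on the diagonal cells, a bias of order $n^{5/2}\eta^2$. Sparse and noisy prices are handled in [17, Sections 3.4.2 and 4] by presmoothing and simulation, and their theory is left open.

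We provide this theory for a new estimator. Suppose that $m$ randomly chosen maturities are quoted on each date, with errors of size $\eta$, and put
$$\varepsilon_n^2=\frac{\eta^2+\mathbb I_{m<n}}{nm}.\tag{2}$$
The data of [17] correspond to $\varepsilon_n=0$. We prove that $[X,X]$ and $[X^C,X^C]$ can be estimated consistently in nuclear norm whenever $\varepsilon_n\to0$. This covers one quote per date with fixed noise, and the full grid with any $\eta=o(n)$.

We then prove upper and lower bounds for the Hilbert–Schmidt risk for $[X^C,X^C]$. They depend on $\gamma$ and on the smoothness $\beta\ge0$ of the drift and the jumps in the maturity variable. For fixed $\eta>0$ and jump activity below one, they give the following minimax rates.

| Volatility kernel | Drift and jumps | Minimax rate |
|---|---|---|
| $\gamma\le1/2$ | any $\beta$ | $(nm)^{-2\gamma/(9+2\gamma)}$ |
| $\gamma\ge1/2$ | $\beta=0$ | $(nm)^{-\gamma/(3+4\gamma)}$ |
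| $1/2\le\gamma<7/2$ | $\beta\ge\gamma/2-1/4$ | $(nm)^{-2\gamma/(7+6\gamma)}$ |
| $\gamma>7/2$ | $\beta>3/2$ | $(nm)^{-1/4}$ |

For smooth coefficients on the full grid, the rate $n^{-1/2}$ of [17] therefore survives errors of constant size. The smoothness of the drift, which is irrelevant for exact prices, now changes the optimal rate.

Several ingredients are borrowed. Difference returns and their link to (1) come from [17]. Pre-averaging is due to [11], and products of overlapping pre-averaged returns appear in [5]. Truncation follows [13, 12], the weighting of quotes follows [10], and the telescoping over resolutions is the device of multilevel Monte Carlo [7].

The rate $n^{-1/4}$ for one noisy asset is classical [8, 16]. Sparse sampling of independent curves is studied, for instance, in [21, 3, 4]. For noisy evolution equations, Pasemann and Reiß [15] give information bounds for parameters of the generator. Our Gaussian information bound is in the spirit of [15, 16], but concerns the volatility operator.

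Section 2 describes the model and the data. Section 3 constructs the estimator and treats identification, rates and optimality in turn. Technical assumptions and proofs are in the appendix.

### 1.1. Technical preliminaries and notation

For simplicity, the time horizon and the largest maturity equal one. Let $H=L^2(0,1)$ with norm $\|\cdot\|$, and let $\Delta_n=1/n$ and $t_i=i\Delta_n$. The operator $x\otimes y$ has kernel $x(\cdot)y(\cdot)$. We put $\operatorname{sym}B=(B+B^*)/2$ and $x\odot y=\operatorname{sym}(x\otimes y)$. The Hilbert–Schmidt and nuclear norms are $\|\cdot\|_{\rm HS}\le\|\cdot\|_{\rm nuc}$.

With $\nabla_vg=g(\cdot+v)-g$, $b>0$ and $d=\lfloor b\rfloor+1$, define
$$\|g\|_b=\|g\|+\sup_{0<v<1/d}v^{-b}\|\nabla_v^dg\|_{L^2(0,1-dv)},\qquad\|g\|_0=\|g\|.$$
If $\Sigma$ has kernel $q$, then $\|\Sigma\|_b$ is this norm of the $H$-valued function $x\mapsto q(x,\cdot)$. For $b\le1/2$ this is the regularity $\mathfrak F_b$ of [17] on the unit square. Positive constants $K,c$ may change between lines and never depend on $n,m,\eta$.

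## 2. Bond market dynamics and observations

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, let
$$f_t=\mathcal S(t)f_0+\int_0^t\mathcal S(t-s)\,dX_s$$
be the càdlàg mild solution of (1) in $L^2(\mathbb R_+)$. Here $\mathcal S(t)g=g(\cdot+t)$ and
$$X_t=\int_0^t\alpha_sds+\int_0^t\sigma_sdW_s+\int_0^t\!\!\int\delta_s(z)(N-\nu)(dz,ds).\tag{3}$$
We only assume that these integrals exist (Appendix A). From now on, $X$ and its coefficients are restricted to maturities in $[0,1]$. With $\Sigma_s=\sigma_s\sigma_s^*$, the targets are
$$C_t=[X^C,X^C]_t=\int_0^t\Sigma_sds,\qquad[X,X]_t=C_t+\sum_{s\le t}(X_s-X_{s-})^{\otimes2}.$$

Let $\mathcal J_0,\dots,\mathcal J_n$ be independent, uniformly distributed $m$-element subsets of $\{1,\dots,n\}$. We observe these sets and
$$Y_{i,j}=P_{i,j}+\eta e_{i,j},\qquad j\in\mathcal J_i,\quad0\le i\le n.$$
Given $\mathcal F$, the errors are independent and centered, with $\mathbb E[|e_{i,j}|^p\mid\mathcal F]\le p^p$ for $p\ge2$. The sets are independent of $\mathcal F$ and the errors. Both $m\in\{1,\dots,n\}$ and $\eta\ge0$ may depend on $n$. The error variances may be random and unequal; only the bound $\eta$ is known.

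**Example 2.1.** In the simulation study of [17], $\Sigma_t=x_tQ$ for a square root process $x$ and an operator $Q$ with a smooth kernel. The jumps are compound Poisson with smooth Gaussian marks. Maturities are drawn without replacement, and the errors are Gaussian.

## 3. Estimation of quadratic covariations

### 3.1. Pre-averaged difference returns

Set $Z_{i,j}=(n/m)Y_{i,j}$ for $j\in\mathcal J_i$ and $Z_{i,j}=0$ otherwise, so that $\mathbb E[Z_{i,j}\mid\mathcal F]=P_{i,j}$. Let $n'=\lfloor n/2\rfloor-1$ and $I_j=[(2j-2)\Delta_n,2j\Delta_n)$. We collect the two-period difference returns in the step functions
$$y_i=-\frac n2\sum_{j=1}^{n'}\big(Z_{i+2,2j}-Z_{i,2j+2}-Z_{i+2,2j-2}+Z_{i,2j}\big)\mathbb I_{I_j}.$$
For an integer $k\ge1$, put $h=k\Delta_n$ and $g_a=\min(a,k+1-a)_+/k$. Define
$$\bar y_i=\sum_{a=1}^kg_a\,y_{i+2a-2}\quad(0\le i\le n-2k),\qquad c_k=\sum_ag_a(g_a+g_{a-1})\ge k/16.$$
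The curves $\bar y_i$ and $\bar y_{i+1}$ cover overlapping periods but use dates of opposite parity. Their product therefore needs no correction for noise.

Next we smooth in maturity. Fix $R\in\mathbb N$ and an orthonormal basis $\varphi_1,\dots,\varphi_R$ of the polynomials of degree less than $R$ on $[0,1]$. Choose $\psi_a\in C_c^\infty(1/4,3/4)$ with $\langle\varphi_a,\psi_b\rangle=\mathbb I_{a=b}$, for instance suitable polynomial multiples of a nonnegative bump function. Let $\varphi_{I,a},\psi_{I,a}$ be their $L^2$-normalized rescalings to an interval $I$. Summing over the dyadic intervals of length $2^{-l}$, set
$$Q_lg=\sum_I\sum_{a=1}^R\langle g,\psi_{I,a}\rangle\varphi_{I,a}\quad(l\ge0),\qquad Q_{-1}=0.$$

For sequences $x,x'$ in $H$, let
$$\mathcal B_t(x,x')=\frac1{2c_k}\sum_{i\ge0:\ t_{i+2k+1}\le t}\big(x_i\odot x'_{i+1}+x_{i+1}\odot x'_i\big).$$
Write $[x]_u=x\,\mathbb I_{\|x\|\le u}$. For operators $B,B'$ and a truncation level $u\in(0,\infty]$, our basic statistic is
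$$\mathcal R_t(B,B';k,u)=\mathcal B_t\big(([B\bar y_i]_u)_i,\ ([B'\bar y_i]_u)_i\big).$$

### 3.2. Identification of $[X,X]$ and $[X^C,X^C]$

Choose $L=L_n$ and $k=k_n$ such that
$$L\to\infty,\qquad2^L\le n/32,\qquad2^Lh\le1,\qquad\varepsilon_n2^{3L/2}/h\to0.\tag{4}$$
This is possible whenever $\varepsilon_n\to0$: take $2^L\asymp\min(n,\varepsilon_n^{-1/3})$ and $k=\lfloor n2^{-L}\rfloor$.

**Theorem 3.1.** *Assume (4) and let $w\in(0,1/2)$. Then, in probability,*

*(i) $\|\mathcal R_t(Q_L,Q_L;k,\infty)-[X,X]_t\|_{\rm nuc}\to0$ for every $t\in[0,1]$;*

*(ii) $\sup_{t\le1}\|\mathcal R_t(Q_L,Q_L;k,h^w)-[X^C,X^C]_t\|_{\rm nuc}\to0$.*

Part (ii) does without the local boundedness, càdlàg and jump domination conditions of [17, Theorem 3.3]. Part (i) concerns fixed $t$ because a statistic that moves only on observation dates cannot follow a jump uniformly.

**Remark 3.2** (Explained variation). Factors are counted in [17] through the ratio of the sum of the leading eigenvalues to the trace. The trace is not continuous in Hilbert–Schmidt norm, but both quantities are continuous in nuclear norm. Theorem 3.1 thus makes these ratios consistent on the event that the limit is nonzero.

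### 3.3. Convergence rates

Let $\gamma>0$, $\beta\ge0$, $r\in(0,2)$ and $A>0$. The class $\mathcal M=\mathcal M(\gamma,\beta,r,A)$ is defined by Assumption A.1. Its main requirement is that $\|\Sigma_t\|_\gamma$, $\|\alpha_t\|_\beta$ and the $r$-th moment of the small jumps in $\|\cdot\|_\beta$ are bounded by $A$. The rates in [17] concern $\gamma\le1/2$ and $\beta=0$. Put
$$\theta=\min\Big(\beta,\frac\gamma2-\frac14\Big),\qquad\kappa=\begin{cases}\dfrac{4\gamma}{9+2\gamma},&\gamma\le\frac12,\\[2mm]\dfrac\gamma{2\gamma+(3/2-\theta)_+},&\gamma\ge\frac12,\end{cases}\qquad\rho_n=n^{-\min(\gamma,1/2)}+\varepsilon_n^\kappa.$$

Take $R>\gamma$ and $w\in(0,1/2)$. Let $L$ be the largest integer with $2^L\le\rho_n^{-1/\gamma}/32$, and set
$$k_l=1\vee\lceil n\varepsilon_n2^{l(\theta+3/2)}\rceil,\qquad h_l=k_l\Delta_n,\qquad D_l=Q_l-Q_{l-1}.$$
The estimator is
$$\hat C_t=\begin{cases}\mathcal R_t\big(Q_L,Q_L;k_L,(2^{-2L\theta}h_L)^w\big),&\theta\le0,\\[1mm]\sum_{l=0}^L2^{-l\theta}\,\mathcal R_t\big(2^{l\theta}D_l,\ Q_l+Q_{l-1};k_l,h_l^w\big),&\theta>0.\end{cases}$$
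In the second case, finer features of the curve are averaged over longer periods.

**Theorem 3.3.** *Let $\vartheta=\min(1,2(2-r)w)$ and $\rho_n\le32^{-\gamma}$. If $\theta\ne3/2$, then*
$$\sup_{\mathcal M}\ \mathbb E\sup_{t\le1}\|\hat C_t-[X^C,X^C]_t\|_{\rm HS}\le K\rho_n^\vartheta.$$
*If $\theta=3/2$, the same holds with an extra factor $\log(1/\rho_n)$. In particular, $\vartheta=1$ when $r<1$ and $w\ge1/(4-2r)$.*

For a single model, the assumptions can be localized. The function $\phi_r$ is defined in Appendix A.

**Corollary 3.4.** *The bound of Theorem 3.3 holds as an $\mathcal O_p$ bound in each of the following cases.*

*(i) Assumption A.1(a) holds with a locally bounded process in place of $A$.*

*(ii) We have $\gamma\le1/2$ and $\int_0^1\|\Sigma_s\|_\gamma ds<\infty$ almost surely, and $\|\alpha_t\|$, $\|\sigma_t\|_{\rm HS}$ and $\int\phi_r(\|\delta_t\|)dF$ are locally bounded.*

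*If $\varepsilon_n=0$ in case (ii), the error of $\mathcal R(Q_L,Q_L;1,n^{-w})$ is $\mathcal O_p(n^{-\gamma}+n^{-(2-r)w})$.*

The last assertion recovers the rate of [17, Theorem 3.6]. The conditions in (ii) follow from those imposed there, except that we also require the compensator of the large jumps to be locally bounded.

### 3.4. Optimality

Let $\bar\varepsilon_n=\eta/\sqrt{nm}$. It has the same order as $\varepsilon_n$ if $m=n$, or if $\eta$ is bounded away from zero.

**Theorem 3.5.** *Let the errors be i.i.d. standard normal and independent of $\mathcal F$.*

*(i) If $\bar\varepsilon_n\le1$, every estimator $\tilde C$ satisfies*
$$\sup_{\mathcal M}\ \mathbb E\|\tilde C-[X^C,X^C]_1\|_{\rm HS}\ge c\big(n^{-\min(\gamma,1/2)}+\bar\varepsilon_n^{\,\kappa}\big).$$

*(ii) If $\bar\varepsilon_n\not\to0$, no estimator is consistent for every model in $\mathcal M$.*

*Both statements already hold for the models without jumps, and for every deterministic choice of the sets $\mathcal J_i$.*

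Thus, if $m=n$ or $\eta$ is bounded away from zero, the condition $\varepsilon_n\to0$ is necessary and sufficient for identification. In these cases $\rho_n$ is the minimax rate for $r<1$, up to a logarithm when $\theta=3/2$.

**Example 3.6** (Example 2.1 continued). Corollary 3.4(i) applies for all $\gamma,\beta,r$. For fixed $\eta$, the error is $\mathcal O_p((nm)^{-1/4})$.

**Remark 3.7** (Scope). We do not claim optimality for $r\ge1$, or for $m<n$ with $\eta\to0$. The tuning in Theorem 3.3 uses $\gamma$ and $\beta$, and we prove no central limit theorem. As in [17], no drift condition is imposed.

For $\gamma<1/2$, the class does not bound $\operatorname{tr}\Sigma_t$ uniformly, and our lower bound uses large traces. A uniform trace bound might improve $\kappa$. It cannot improve the term $n^{-\gamma}$, because the one-factor volatilities $c(1\pm n^{-\gamma}\cos2\pi nx)$ generate identical grid prices.

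## Appendix A. Technical assumptions

In (3), $W$ is a cylindrical Wiener process and $N$ is a Poisson random measure with compensator $\nu=F(dz)ds$. The coefficients are predictable. With norms taken on $\mathbb R_+$, they satisfy
$$\int_0^1\Big(\|\alpha_s\|+\|\sigma_s\|_{\rm HS}^2+\int\|\delta_s\|^2\wedge\|\delta_s\|\,dF\Big)ds<\infty\quad\text{almost surely}.\tag{5}$$
Let $\phi_r(x)=x^r$ for $x\le1$ and $\phi_r(x)=x$ for $x>1$.

**Assumption A.1** ($\gamma,\beta,r,A$).

(a) For almost all $(t,\omega)$,
$$\|\Sigma_t\|_\gamma+\|\alpha_t\|_\beta+\int\phi_r(\|\delta_t(z)\|_\beta)F(dz)\le A.$$
If $\gamma=1/2$, also $\operatorname{tr}\Sigma_t\le A$.

(b) $\mathbb E|\log P_t(x)|^p\le(Ap)^p$ for all $t,x\in[0,1]$ and $p\ge2$.

## Appendix B. Proofs of Section 3

We first prove an abstract error bound for $\mathcal R$ and then deduce the results of Sections 3.2 and 3.3. The lower bounds come last.

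### B.1. An abstract error bound

Let $\Pi_n$ be the orthogonal projection onto the span of $\mathbb I_{I_1},\dots,\mathbb I_{I_{n'}}$, and let $\mathcal T_n=\{\Pi_n\mathcal S(v):0\le v\le2\Delta_n\}$. These operators only use maturities in $[0,1]$, so they are contractions on $H$.

Put $T_i(s)=\Pi_n\mathcal S(s'-s)$, where $s'$ is the first point of $t_i+2\Delta_n\mathbb Z$ with $s'\ge s$. This operator depends only on the parity of $i$. Let $G_i=g_a$ on $(t_{i+2a-2},t_{i+2a}]$ for $a\in\mathbb Z$.

With exact prices, $y_i=\Pi_n(f_{t_{i+2}}-\mathcal S(2\Delta_n)f_{t_i})$, as in [17, Remark 3.2]. Hence
$$\bar y_i=\bar X_i+\bar\xi_i,\qquad\bar X_i=\int G_i(s)T_i(s)\,dX_s,$$
where $\bar\xi_i$ is formed from $\xi_{i,j}=Z_{i,j}-P_{i,j}$ as $\bar y_i$ is formed from $Z$. Given $\mathcal F$, the rows of $\xi$ are independent and centered.

We have $\sum_{i\in\mathbb Z}G_iG_{i+1}\equiv c_k$ and $\sum_iG_i^2\le2c_k$. The function
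$$\pi_t=c_k^{-1}\sum_{i\ge0:\ t_{i+2k+1}\le t}G_iG_{i+1}\tag{6}$$
therefore takes values in $[0,1]$. It equals one on $[2h,t-3h]$ and vanishes after $t$.

**Lemma B.1.** *The operators $Q_l$ are uniformly bounded. If $2^l\le n/32$, $T\in\mathcal T_n$ and $0\le b<R$, then for real or $H$-valued $g$,*
$$\|(Q_lT-I)g\|\le K\big(2^{-lb}+n^{-\min(b,1/2)}\big)\|g\|_b.$$
*In particular, $\sup_T\|(Q_lT-I)g\|\to0$ as $l\to\infty$ for every $g\in H$.*

*Proof.* Boundedness follows by scaling, and settles $b=0$. We use two standard facts [6, Chapters 2, 6 and 12]. By Marchaud's inequality, $\|g\|_{b'}\le K\|g\|_b$ for $b'\le b$. By Whitney's inequality, the squared distance from $g$ to the dyadic piecewise polynomials of degree less than $R$ is at most
$$K2^l\int_0^{2^{-l}/R}\|\nabla_v^Rg\|^2_{L^2(0,1-Rv)}dv.$$
Both extend to $H$-valued functions, the first with the same proof and the second by summing over coordinates. Since $Q_l$ reproduces these piecewise polynomials, $\|Q_lg-g\|\le K2^{-lb}\|g\|_b$.

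All $\psi_{I,a}$ are supported in $(8\Delta_n,1-8\Delta_n)$, so $Q_l$ only uses values on $[0,2n'\Delta_n]$. On that interval, $Tg-g=\Pi_n\nabla_vg+(\Pi_ng-g)$. Each term has norm at most $\sup_{v\le2\Delta_n}\|\nabla_vg\|_{L^2(0,1-v)}$, which proves the bound. The last claim follows by density. ∎

**Lemma B.2.** *Let $2^l\le n/32$ and $\varepsilon_n2^l\le h\le2^{-l}$. Suppose that $\Omega_0\in\mathcal F$ satisfies $\max_{i,j}\mathbb E[\mathbb I_{\Omega_0}|P_{i,j}|^p]\le K$ for some $p\ge2$. Then*
$$\big(\mathbb E[\mathbb I_{\Omega_0}\|Q_l\bar\xi_i\|^p]\big)^{1/p}\le K\varepsilon_n2^{3l/2}h^{-1/2}.$$

*Proof.* Fix one of the functions $\psi=\psi_{I,b}$ at level $l$. Let $\bar\psi_j$ be its mean over $I_j$, and put $d_j=\bar\psi_{j+1}-\bar\psi_j$. Summation by parts gives
$$\langle\bar\xi_i,\psi\rangle=\sum_{a=0}^k\sum_j\big((g_a-g_{a+1})d_j+g_{a+1}(d_j-d_{j-1})\big)\xi_{i+2a,2j}.$$
We have $|d_j|\le K\Delta_n2^{3l/2}$ and $|d_j-d_{j-1}|\le K\Delta_n^22^{5l/2}$. The sum therefore has the form $\sum_{\iota\in S}b_\iota\xi_\iota$ with
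$$|b_\iota|\le b_*:=K\Delta_n^22^{3l/2}h^{-1},\qquad|S|\le Kn^2h2^{-l}.$$
Put $\mu=nmh2^{-l}$. If $m=n$, then $\mu\ge1$ because $h\ge\Delta_n$. If $m<n$, then $\mu\ge\varepsilon_n^{-2}h2^{-l}\ge1$.

Split $\xi$ into a sampling error and a measurement error:
$$\xi_{i,j}=\Big(\frac nm\mathbb I_{j\in\mathcal J_i}-1\Big)P_{i,j}+\frac nm\mathbb I_{j\in\mathcal J_i}\,\eta e_{i,j}.$$
The first part vanishes if $m=n$. Otherwise, condition on $\mathcal F$. The expectation of a convex function of a sample sum can only increase when sampling is done with replacement [9, Theorem 4]. Apply this date by date, and then use Rosenthal's inequality. The conditional $p$-th moment of the first sum is at most
$$K\Big(\frac{nb_*}m\Big)^p\Big[\Big(\frac mn\sum_SP_\iota^2\Big)^{p/2}+\frac mn\sum_S|P_\iota|^p\Big].$$
Its expectation on $\Omega_0$ is at most $K(nb_*/m)^p\mu^{p/2}$.

The same argument shows that the number $\mathsf n$ of quotes in $S$ satisfies $\mathbb E\mathsf n^{p/2}\le K\mu^{p/2}$. Given $\mathcal F$ and the sets $\mathcal J_i$, the second sum has $p$-th moment at most $K(\eta nb_*/m)^p\mathsf n^{p/2}$. Consequently,
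$$\|\mathbb I_{\Omega_0}\langle\bar\xi_i,\psi\rangle\|_{L^p}\le K(\eta+\mathbb I_{m<n})\frac nmb_*\sqrt\mu\le K\varepsilon_n2^lh^{-1/2}.$$
Finally, $\|Q_l\bar\xi_i\|^2$ is the sum of $R2^l$ such squared coefficients. Minkowski's inequality concludes the proof. ∎

Write $\tilde\Sigma_s=\operatorname{sym}(T_0(s)\Sigma_sT_1(s)^*)$ and $\Gamma_s(z)=\|\delta_s(z)\|_\beta$. Note that $\tilde\Sigma$ does not depend on $k$.

**Proposition B.3.** *Let $1\le\tau\le h^{-1/2}$, $u=(\tau h)^w$ and $\int\phi_r(\Gamma_s)dF\le K$. Suppose that for $D\in\{B,B'\}$, $T\in\mathcal T_n$ and all $p\ge2$,*
$$\|DT\alpha_s\|\le K,\quad\|DT\sigma_s\|_{\rm HS}^2\le K\tau,\quad\|DT\delta_s\|\le K\Gamma_s,\quad\mathbb E\|D\bar\xi_i\|^p\le K_p(\tau h)^{p/2}.$$
*Then*
$$\mathbb E\sup_{t\le1}\Big\|\mathcal R_t(B,B';k,u)-\int_0^t\operatorname{sym}(B\tilde\Sigma_sB'^*)ds\Big\|_{\rm HS}\le K\big(\tau\sqrt h+u^{2-r}\big).$$

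*Proof.* **Step 1: decomposition.** We have $\sqrt{\tau h}\le u\le1$, and hence $hu^{-r}\le1$. For $p\ge2$,
$$F(\Gamma_s>u)\le Ku^{-r},\qquad\int_{\Gamma_s>u}\Gamma_sdF\le K(1+u^{1-r}),\qquad\int_{\Gamma_s\le u}\Gamma_s^pdF\le Ku^{p-r}.$$
Write $B\bar y_i=\mathsf m_i+\mathsf j_i+\mathsf b_i+\mathsf e_i$, where

- $\mathsf m_i$ comes from the Wiener integral and the compensated jumps with $\Gamma\le u$;
- $\mathsf j_i$ comes from the uncompensated jumps with $\Gamma>u$;
- $\mathsf b_i$ comes from the remaining drift $\alpha-\int_{\Gamma>u}\delta\,dF$;
- $\mathsf e_i=B\bar\xi_i$.

Put $\mathsf a_i=\mathsf m_i+\mathsf b_i+\mathsf e_i$. Primes denote the same quantities for $B'$. We have $\|\mathsf b_i\|\le Kh(1+u^{1-r})$ and $\mathbb P(\mathsf j_i\ne0)\le Khu^{-r}$.

We use the Burkholder–Davis–Gundy inequality and the following Hilbert space inequality [14]:
$$\mathbb E\Big\|\int g\,d(N-\nu)\Big\|^p\le K_p\mathbb E\Big(\int\|g\|^2d\nu\Big)^{p/2}+K_p\mathbb E\int\|g\|^pd\nu.$$
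For $\mathsf x\in\{\mathsf m_i,\mathsf b_i,\mathsf e_i,\mathsf a_i\}$, these bounds give
$$\mathbb E\|\mathsf x\|^p\le K_p\big((\tau h)^{p/2}+hu^{p-r}\big).\tag{7}$$
We treat the products with indices $(i,i+1)$; those with $(i+1,i)$ are handled identically. There are at most $n$ of them, and $n/c_k\le16/h$.

**Step 2: truncation and drift.** With $\mathsf z=\max(\|\mathsf a_i\|,\|\mathsf a'_{i+1}\|)$,
$$\big\|[B\bar y_i]_u\odot[B'\bar y_{i+1}]_u-\mathsf a_i\odot\mathsf a'_{i+1}\big\|_{\rm HS}\le2u^2\mathbb I_{(\mathsf j_i,\mathsf j'_{i+1})\ne0}+2\mathsf z^2\mathbb I_{\mathsf z>u}.$$
By (7), the expectation is at most $Khu^{2-r}+Ku^2(\tau h)^{p(1/2-w)}$. Take $p=4/(1-2w)$. Since $\tau h\le\sqrt h$, the expectation is at most $Khu^{2-r}$. The total contribution is at most $Ku^{2-r}$.

By (7) with $p=2$, removing $\mathsf b$ and $\mathsf b'$ from all products costs at most
$$K(1+u^{1-r})\sqrt{\tau h}\le K(\tau\sqrt h+u^{2-r}).$$

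**Step 3: fluctuations.** Let $\Sigma_s^u=\Sigma_s+\int_{\Gamma_s\le u}\delta_s^{\otimes2}dF$, and set
$$\zeta_i=\mathsf m_i\odot\mathsf m'_{i+1}-\operatorname{sym}\int G_iG_{i+1}BT_i\Sigma^uT_{i+1}^*B'^*ds,$$
$$\zeta_i'=\mathsf m_i\odot\mathsf e'_{i+1}+\mathsf e_i\odot\mathsf m'_{i+1}+\mathsf e_i\odot\mathsf e'_{i+1}.$$
By (7), both have second moment at most $K((\tau h)^2+hu^{4-r})$.

The variable $\zeta_i$ is $\mathcal F_{t_{i+2k+1}}$-measurable and centered given $\mathcal F_{t_i}$. The variable $\zeta_i'$ uses only the rows $i,\dots,i+2k+1$ of $\xi$. It is centered given $\mathcal F$, because $\mathsf e_i$ and $\mathsf e'_{i+1}$ use disjoint rows.

Along each residue class modulo $2k+2$, both sequences are therefore martingale differences. By Doob's inequality, their contribution, uniformly in $t$, has expectation at most
$$K\frac{2k+2}{c_k}\sqrt{\frac nk}\,\big(\tau h+\sqrt h\,u^{2-r/2}\big)\le K(\tau\sqrt h+u^{2-r}).$$

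**Step 4: compensators.** The small jumps contribute at most $Ku^{2-r}$ to the normalized sum of the integrals in Step 3. The rest of that sum equals $\int\pi_t(s)\operatorname{sym}(B\tilde\Sigma_sB'^*)ds$. Since $\|B\tilde\Sigma_sB'^*\|_{\rm HS}\le K\tau$, replacing $\pi_t$ by $\mathbb I_{[0,t]}$ costs at most $K\tau h$. ∎

### B.2. Proofs of identification and rates

*Proof of Theorem 3.1.* For a sequence $x$ in $H$, put $|x|_n^2=c_k^{-1}\sum_i\|x_i\|^2$. By the Cauchy–Schwarz inequality,
$$\sup_t\|\mathcal B_t(x,x')\|_{\rm nuc}\le|x|_n|x'|_n.\tag{8}$$
Apply Lemma B.2 on the events $\{\sup_t\|f_t\|\le K\}$, which exhaust $\Omega$. This gives $|Q_L\bar\xi|_n=\mathcal O_p(\varepsilon_n2^{3L/2}/h)=o_p(1)$. By stopping the coefficients in $\bar X$, we may assume that the integral in (5) is bounded by a constant.

For a semimartingale $V$, write $\bar V_i=\int G_iT_idV$. If $V$ is a square integrable martingale, then $\mathbb E|\bar V|_n^2\le2\mathbb E\|V_1\|^2$. If $V=\int v_sds$, then
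$$|\bar V|_n^2\le K\int_0^1\|v_s\|ds\ \sup_{|I|\le2h}\int_I\|v_s\|ds\to0.$$

Let $\mathsf P_d$ be finite rank orthogonal projections increasing to the identity, and put
$$M^d=\int\mathsf P_d\sigma_s\mathbb I_{\|\sigma_s\|_{\rm HS}\le d}\,dW_s.$$
Let $J^d$ be the sum of the finitely many jumps of $X$ with norm above $1/d$. Then $X-M^d-J^d$ is an absolutely continuous process plus a martingale whose second moment tends to zero as $d\to\infty$. Write
$$Q_L\bar y_i=\mathsf a_i+\mathsf j_i+\mathsf r_i,\qquad\mathsf a_i=\int G_idM^d,\qquad\mathsf j_i=Q_L\bar J^d_i.$$
By Lemma B.1, $Q_LT\to I$ on the range of $\mathsf P_d$, uniformly in $T$. The preceding estimates therefore give
$$\lim_{d\to\infty}\limsup_{n\to\infty}\mathbb P(|\mathsf r|_n>\epsilon)=0\quad\text{for every }\epsilon>0.\tag{9}$$

We also have $\mathbb E|\mathsf a|_n^2\le K$. For large $n$, each window contains at most one jump of $J^d$, and then $|\mathsf j|_n^2\le K\sum_s\|X_s-X_{s-}\|^2$. These two constants do not depend on $d$.

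Apply Steps 3 and 4 of Proposition B.3 to $M^d$, with $B$, $B'$ and $T_i$ replaced by the identity. They show that $\mathcal B_t(\mathsf a,\mathsf a)\to[M^d,M^d]_t$ in probability, uniformly in $t$. These operators act on a fixed finite-dimensional space, so the convergence holds in nuclear norm.

(i) The process $M^d$ is continuous and $G_i$ has total variation at most two, so $\max_i\|\mathsf a_i\|\to0$. As $c_k^{-1}\sum_i\|\mathsf j_i\|$ is bounded for fixed $d$, we obtain $\|\mathcal B_t(\mathsf a,\mathsf j)\|_{\rm nuc}\to0$.

Almost surely there is no jump at $t$. Writing $\chi_s=J^d_s-J^d_{s-}$, (6) gives, for large $n$,
$$\mathcal B_t(\mathsf j,\mathsf j)=\sum_{s<t}(Q_LT_0(s)\chi_s)\odot(Q_LT_1(s)\chi_s).$$
By Lemma B.1, this tends to $[J^d,J^d]_t$ in nuclear norm. As $d\to\infty$, $[M^d,M^d]_t+[J^d,J^d]_t\to[X,X]_t$ in nuclear norm. Now (8) and (9) prove (i).

(ii) Let $u=h^w$. Distinguishing whether $\|a\|\le u/2$ and whether $\|a+b\|\le u$ gives
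$$\|[a+b]_u-a\|\le2\min(\|b\|,u)+3\|a\|\mathbb I_{\|a\|>u/2}.$$
Therefore
$$\|[Q_L\bar y_i]_u-\mathsf a_i\|\le2\|\mathsf r_i\|+2u\mathbb I_{\mathsf j_i\ne0}+3\|\mathsf a_i\|\mathbb I_{\|\mathsf a_i\|>u/2}.$$
Each jump affects at most $2k$ indices, so the second sequence on the right has squared $|\cdot|_n$-norm $\mathcal O_p(u^2)$. For fixed $d$ we have $\mathbb E\|\mathsf a_i\|^4=\mathcal O(h^2)$, so the third has squared norm $\mathcal O_p(h/u^2)$. Both tend to zero. Conclude by (8) and (9), letting first $n\to\infty$ and then $d\to\infty$. ∎

*Proof of Theorem 3.3.* **Tuning.** We have $\gamma/\kappa\ge\theta+5/2$. For $\gamma\le1/2$ this is an equality. For $\gamma>1/2$ it follows from $\gamma/\kappa\ge2\gamma+3/2-\theta$ and $\theta\le\gamma-1/2$. Since $\varepsilon_n\le\rho_n^{1/\kappa}\le(32\cdot2^L)^{-\gamma/\kappa}$ and $\theta>-1/4$, we obtain
$$2^L\le n/32,\qquad\varepsilon_n2^l\le h_l\le2^{-L}\quad(0\le l\le L).$$
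Also $\rho_n\le2^{-L\gamma}\le K\rho_n$. With window $k_l$, Lemma B.2 yields
$$\big(\mathbb E\|Q_{l'}\bar\xi_i\|^p\big)^{1/p}\le K_p2^{-l\theta}\sqrt{h_l},\qquad l'\le l.\tag{10}$$

**Bias.** Lemma B.1 gives $\|(Q_lT-I)\Sigma_s\|_{\rm HS}\le K2^{-l\gamma}\|\Sigma_s\|_\gamma$ for $0\le l\le L$. Applying this on both sides of $\Sigma_s$, we find
$$\|Q_L\tilde\Sigma_sQ_L^*-\Sigma_s\|_{\rm HS}\le K\rho_n\|\Sigma_s\|_\gamma.\tag{11}$$

**Variance at each resolution.** The same estimate gives $\|D_lT\Sigma_s\|_{\rm HS}\le K2^{-l\gamma}$. Since $D_l$ has rank at most $R2^l$,
$$\|D_lT\sigma_s\|_{\rm HS}^2=\operatorname{tr}(D_lT\Sigma_sT^*D_l^*)\le K2^{l(1/2-\gamma)}.\tag{12}$$
Summing square roots bounds $\|Q_lT\sigma_s\|_{\rm HS}^2$ by $K2^{l(1/2-\gamma)}$ if $\gamma<1/2$, and by $K$ if $\gamma>1/2$. If $\gamma=1/2$, it is bounded by $K$ through the trace condition.

**The case $\gamma<1/2$.** Proposition B.3 applies with $B=B'=Q_L$ and $\tau=2^{-2L\theta}=2^{L(1/2-\gamma)}\le h_L^{-1/2}$. We have
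$$\tau\sqrt{h_L}\le2^{-L\gamma}\le K\rho_n,\qquad u^{2-r}\le(\tau\sqrt{h_L})^{2(2-r)w}.$$
Together with (11), this proves the claim.

**The case $\gamma\ge1/2$.** The definitions of $h_l$ and $\kappa$ give
$$2^{-l\theta}\sqrt{h_l}\le2^{-l\theta}n^{-1/2}+\sqrt{\varepsilon_n}\,2^{l(3/2-\theta)/2},\qquad\sqrt{\varepsilon_n}\,2^{L(3/2-\theta)_+/2}\le\rho_n.\tag{13}$$
If $\theta=0$, apply Proposition B.3 with $B=B'=Q_L$ and $\tau=1$, and use (11) and (13).

Now let $\theta>0$. Then $2^{L\theta}\le n^{\theta/(2\gamma)}\le n^{\min(\theta,1/2)}$, so Lemma B.1 gives $\|D_lTg\|\le K2^{-l\theta}\|g\|_\beta$. With (10) and (12), this verifies the hypotheses of Proposition B.3 for $B=2^{l\theta}D_l$, $B'=Q_l+Q_{l-1}$ and $\tau=1$. The centering terms telescope, because
$$\operatorname{sym}\big(D_l\tilde\Sigma(Q_l+Q_{l-1})^*\big)=Q_l\tilde\Sigma Q_l^*-Q_{l-1}\tilde\Sigma Q_{l-1}^*.$$
By (11), the risk is at most
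$$K\rho_n+K\sum_{l=0}^L2^{-l\theta}\big(\sqrt{h_l}+h_l^{(2-r)w}\big)\le K\rho_n+K\sum_{l=0}^L\big(2^{-l\theta}\sqrt{h_l}\big)^\vartheta.$$
If $\theta\ne3/2$, (13) bounds the last sum by two geometric sums of order $\rho_n^\vartheta$. If $\theta=3/2$, we lose at most the factor $L+1\le K\log(1/\rho_n)$. ∎

*Proof of Corollary 3.4.* Set the coefficients in $\bar X$ to zero after a localizing stopping time. Replace $\xi$ by $\mathbb I_{\Omega_0}\xi$, where $\Omega_0=\{\sup_t\|f_t\|\le K\}$. The rows remain conditionally independent and centered, and the estimator is unchanged on an event of probability arbitrarily close to one. In case (i), the preceding proof now applies.

In case (ii), the condition on $\sigma$ in Proposition B.3 holds for every $\tau\ge1$. Smoothness is then used only through the time integral of (11). If $\varepsilon_n=0$, we may take $\tau=1$ and $k=1$. ∎

### B.3. Proof of the lower bounds

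We need a version of Assouad's lemma [19] on part of the hypercube.

**Lemma B.4.** *Let $\mathcal W$ contain at least three quarters of $\{\pm1\}^d$. For $\omega\in\mathcal W$, let $\mathbb P_\omega$ be a law with target $C_\omega$. Suppose that $\langle C_\omega,E_\iota\rangle_{\rm HS}=b\omega_\iota$ for some $b\ge0$ and orthonormal $E_1,\dots,E_d$. If the Kullback–Leibler divergence between neighbours in $\mathcal W$ is at most $1/2$, every estimator has average risk at least $b\sqrt d/8$.*

*Proof.* Let $D$ count the indices at which the sign of $\langle\tilde C,E_\iota\rangle_{\rm HS}$ differs from $\omega_\iota$. Then $\|\tilde C-C_\omega\|_{\rm HS}\ge b\sqrt D\ge bD/\sqrt d$. In each direction, at least $2^{d-2}$ edges have both ends in $\mathcal W$. By Pinsker's inequality, the two error probabilities on such an edge add up to at least $1/2$. Hence the average of $\mathbb E_\omega D$ is at least $d/8$. ∎

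*Proof of Theorem 3.5.* We condition on the sets $\mathcal J_i$ and write $\bar\varepsilon=\bar\varepsilon_n$. For $\ell\in\mathbb N$, let
$$\mathcal E_\ell=\{\sqrt2\cos2\pi px,\ \sqrt2\sin2\pi px:\ \ell\le p<2\ell\}.$$
By Parseval's identity, real or $H$-valued trigonometric polynomials of degree at most $4\ell$ satisfy
$$\|g\|_b\le K\ell^b\|g\|.\tag{14}$$

All models below have $f_0=0$, no jumps and trigonometric coefficients. To obtain elements of $L^2(\mathbb R_+)$, multiply the coefficients by a smooth cutoff equal to one on $[0,2]$. This changes no price with $t,x\le1$. We may therefore compute with the periodic shift group $U$, which is orthogonal on $H$. The constants $c_0,c_1\in(0,1]$ will be chosen small.

**Step 1: Gaussian models.** Put $\lambda=\ell^{-\gamma-1/2}$. If $\gamma\le1/2$, let $\mathcal E'=\mathcal E_{2\ell}$ and $\lambda'=\lambda$. Otherwise let $\mathcal E'=\{1\}$ and $\lambda'=1$. On $V=\operatorname{span}(\mathcal E_\ell\cup\mathcal E')$, let $\Lambda$ equal $c_0\lambda$ on $\mathcal E_\ell$ and $c_0\lambda'$ on $\mathcal E'$. For a sign matrix $\omega$, take zero drift and
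$$\Sigma_\omega=\Lambda^{1/2}(I+\Theta_\omega)\Lambda^{1/2},\qquad\Theta_\omega=2a\sum_{v\in\mathcal E_\ell,\,v'\in\mathcal E'}\omega_{vv'}\,v\odot v'.$$
A uniformly random sign matrix of this size has operator norm at most $K\sqrt\ell$ with probability at least $3/4$ [20, Theorem 4.4.5]. So if $a^2\le c_1/\ell$, the set $\mathcal W=\{\omega:\|\Theta_\omega\|_{\rm op}\le1/2\}$ is large enough for Lemma B.4.

We check that these models belong to $\mathcal M$ for $\omega\in\mathcal W$.

- If $\gamma\le1/2$, then $\|\Sigma_\omega\|_{\rm HS}\le Kc_0\ell^{-\gamma}$. The trace is $6c_0$ when $\gamma=1/2$.
- If $\gamma>1/2$ and $a^2\le\lambda$, then $\|\Sigma_\omega-c_01\otimes1\|_{\rm HS}\le Kc_0\ell^{-\gamma}$.

In both cases (14) gives $\|\Sigma_\omega\|_\gamma\le Kc_0$. Log prices are centered Gaussian with variance at most $2c_0$. Assumption A.1 therefore holds for small $c_0$.

**Step 2: an information bound.** We claim that neighbours in $\mathcal W$ satisfy
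$$\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega'})\le Ka^2\mathsf J,\qquad\mathsf J=\min\Big(n,\frac{\sqrt\lambda}{\bar\varepsilon\ell}\Big).\tag{15}$$
It suffices to treat $\eta>0$. The case $\eta=0$ follows because the divergence is lower semicontinuous under weak convergence.

Define $\mathcal L:L^2([0,1];V)\to\mathbb R^{(n+1)m}$ by
$$(\mathcal Lz)_{i,j}=-\int_0^{t_i}\big\langle U(t_i-s)\Lambda^{1/2}z(s),\mathbb I_{[0,j\Delta_n]}\big\rangle ds.$$
The data are centered Gaussian with covariance $\mathsf S_\omega=\mathcal L(I+\Theta_\omega)\mathcal L^*+\eta^2I$, where $\Theta_\omega$ acts pointwise in time. We have $\mathsf S_\omega\succeq\mathsf S/2$ for $\mathsf S=\mathcal L\mathcal L^*+\eta^2I$. With $\mathsf D=\mathsf S_\omega-\mathsf S_{\omega'}$, the divergences in the two directions add up to
$$\tfrac12\operatorname{tr}(\mathsf S_{\omega'}^{-1}\mathsf D\mathsf S_\omega^{-1}\mathsf D)\le2\|\mathsf S^{-1/2}\mathsf D\mathsf S^{-1/2}\|_{\rm HS}^2.$$

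Suppose that $\omega$ and $\omega'$ differ at $(v,v')$, so that $\mathsf D=\pm4a\mathcal L(v\odot v')\mathcal L^*$. Let $v_1,v_2\in\mathcal E_\ell$ be the two functions with the frequency of $v$. Let $\mathsf P$ project onto $L^2([0,1];\operatorname{span}(v_1,v_2))$. The operator $\mathcal N=\mathsf S^{-1/2}\mathcal L$ is a contraction, so the divergence is at most $32a^2\|\mathcal N\mathsf P\|_{\rm HS}^2$.

For any orthonormal basis $(\chi_b)$ of $L^2(0,1)$, the functions $z(s)=\chi_b(s)U(s)v_q$, $q=1,2$, form an orthonormal basis of the range of $\mathsf P$. They satisfy
$$|\mathcal Nz|^2\le\min(1,\eta^{-2}|\mathcal Lz|^2),\qquad|(\mathcal Lz)_{i,j}|\le\frac{\sqrt\lambda}\ell\Big|\int_0^{t_i}\chi_b\Big|.$$
First choose a basis in which all but $n$ elements integrate to zero over every $[t_{i-1},t_i]$. This gives $\|\mathcal N\mathsf P\|_{\rm HS}^2\le2n$. Next choose $\chi_b(s)=\sqrt2\cos((b-\frac12)\pi s)$. This gives
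$$\|\mathcal N\mathsf P\|_{\rm HS}^2\le2\sum_{b\ge1}\min\Big(1,\frac{K\lambda}{\bar\varepsilon^2\ell^2b^2}\Big)\le K\frac{\sqrt\lambda}{\bar\varepsilon\ell}.$$
The two bounds prove (15).

**Step 3: consequences of (15).** For $\gamma\le1/2$, take $\ell=\lceil\min(n,\bar\varepsilon^{-4/(9+2\gamma)})\rceil$ and $a^2=c_1/\ell$. Then $\mathsf J\le\ell$. Lemma B.4 applies with the system $v\otimes v'$, $b=c_0\lambda a$ and $d=8\ell^2$. It gives the lower bound $c\ell^{-\gamma}$, which proves (i) in this case.

For $\gamma>1/2$, take $a^2=c_1\min(\lambda,1/\mathsf J)\le c_1/\ell$. Now $b=c_0\sqrt\lambda\,a$ and $d=2\ell$, so the risk is at least
$$c\min\big(\ell^{-\gamma},(\ell\lambda/\mathsf J)^{1/2}\big).$$
The choice $\ell=1$ gives $c(n^{-1/2}+\bar\varepsilon^{1/2})$. This proves (i) if $\theta\ge3/2$ or $\eta=0$.

For $\eta>0$, the choice $\ell=\lceil\bar\varepsilon^{-4/(7+6\gamma)}\rceil$ gives $\ell\lambda/\mathsf J\ge\bar\varepsilon\ell^{7/4-\gamma/2}\ge\ell^{-2\gamma}$. The risk is then also at least $c\bar\varepsilon^{4\gamma/(7+6\gamma)}$. This proves (i) if $\theta=\gamma/2-1/4<3/2$.

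For (ii), pass to a subsequence on which $\bar\varepsilon$ is bounded below. Take $\ell=1$ and a fixed small $a$. By (15), two fixed models with different covariations then stay within total variation distance $1/2$. No estimator is consistent under both.

**Step 4: a drift that hides covariation.** It remains to prove the bound $c\bar\varepsilon^\kappa$ when $\eta>0$, $\gamma>1/2$ and $\beta<\min(\gamma/2-1/4,3/2)$. Set
$$\ell=\lceil\bar\varepsilon^{-2/(4\gamma+3-2\beta)}\rceil,\qquad h=\ell^{-2(\gamma-\beta)}\le1/\ell,\qquad a=c_1\ell^{-\gamma-1/2},\qquad g=a\sum_{v\in\mathcal E_\ell}\omega_vv.$$
For a scalar Brownian motion $W$, let
$$M_t=\int_0^t\cos(W_s/\sqrt h)\,dW_s,\qquad O_t=\sqrt h\sin(W_t/\sqrt h).$$
Itô's formula gives $dO=dM-(2h)^{-1}O\,dt$. Hence $f_t=c_0(M_t+gO_t)$ solves (1) with
$$\sigma_t=c_0\cos(W_t/\sqrt h)(1+g),\qquad\alpha_t=-c_0\Big(\frac g{2h}+g'\Big)O_t.$$
By (14), $\|\Sigma_t\|_\gamma\le Kc_0^2$ and
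$$\|\alpha_t\|_\beta\le Kc_0\ell^{\beta-\gamma}(h^{-1}+\ell)\sqrt h\le Kc_0.$$
Also $M_t$ is sub-Gaussian and $|O_t|\le1$. These models therefore belong to $\mathcal M$ for small $c_0$.

Condition on $W$, whose law does not depend on $\omega$. The data are then Gaussian with covariance $\eta^2I$. Changing one sign moves each mean by at most $2a\sqrt h/\ell$. The divergence between neighbours is therefore at most
$$\frac{Ka^2h}{\bar\varepsilon^2\ell^2}=Kc_1^2\bar\varepsilon^{-2}\ell^{-(4\gamma+3-2\beta)}\le\frac12.$$
The target is $c_0^2\Xi(1+g)^{\otimes2}$, where $\Xi=\int_0^1\cos^2(W_s/\sqrt h)ds$. Its coefficient at $v\otimes1$ is $c_0^2\Xi a\omega_v$.

By Lemma B.4, the conditional average risk is at least $c\,\Xi\ell^{-\gamma}$. Since $\mathbb E\Xi\ge1/2$, the unconditional average risk is at least $c\ell^{-\gamma}\ge c\bar\varepsilon^\kappa$. ∎
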